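# How Much Data Can Be Thrown Away? An Exact Criterion for Language Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that is repeatedly retrained on its own output collapses if old data are replaced, and need not collapse if all data are kept. We determine what happens in between, for the statistical model of Seddik et al. (2024) and every schedule in which samples enter a training pool and may later be deleted. Total collapse is almost sure if and only if there are no square-summable weights in $[0,1]$ on the samples that give every training set weight at least $2$. The underlying quantity is an effective sample size: the smallest expected overlap of two randomly chosen training sets. Up to universal constants, it determines the squared error, the $1$-norm error and the survival probability of every token. For sliding windows the criterion becomes an explicit series. In particular, training generation $m$ on the last $K_m$ batches of a fixed size leads to almost sure collapse exactly when $\sum_m K_m^{-2}=\infty$.

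## 1 Introduction

Training corpora change in two ways. New text is added, much of it written by earlier models, and old text is removed. The first process can cause *model collapse* (Shumailov et al., 2023), in which successive models lose rare tokens and eventually all diversity. Whether it does depends on the second.

Seddik et al. (2024) introduced a next-token model that can express both processes: an array $n_t^{(m)}$ records how many samples of generation $t$ are used to train generation $m$. They analyzed two such arrays. Their simulations also showed collapse when training on a fixed number of recent generations, but a plateau when sampling from the entire past. This leads to our question: *which rules for discarding data make collapse certain?*

We answer it for all arrays that are nonincreasing in $m$. Batch sizes, pool sizes and the order of deletion are otherwise arbitrary. The answer has three parts:

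- *Effective sample size:* Generation $m$ has, up to universal constants, the errors and token survival probabilities of a model trained once on $1+\nu_m$ real samples. Here $\nu_m$ is the value of a quadratic program in the overlaps of the training sets.
- *Total collapse:* A deterministic condition on the training sets is necessary and sufficient for almost sure collapse, which then occurs in finite time.
- *Sliding windows:* When the oldest data are deleted first, the condition is the divergence of an explicit series. If this order escapes certain collapse, so does every other order with the same batch and pool sizes.

**Related work:** The closest results are those of Seddik et al. (2024), and the sharper token survival estimates of Suresh et al. (2024) for complete replacement. Riis (2026) relates recursive $n$-gram training to Wright–Fisher drift. Gerstgrasser et al. (2024) and Dey and Donoho (2024) show that the error stays bounded when nothing is deleted. Bakshi and Chakraborty (2026) and Turgeman and Tirer (2026) study time-varying amounts of fresh real data, the latter giving a sharp criterion for Gaussian estimation. Wu et al. (2026) study collapse among interacting models. In our setting no fresh real data arrive, and the variable is the deletion rule.

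In population genetics, complete replacement is the Wright–Fisher model. With population sizes $N_m\ge 2$, fixation is certain exactly when $\sum_m 1/N_m=\infty$ (see Donnelly, 1986). Overlapping generations with a fixed age structure were studied by Felsenstein (1971), Kaj et al. (2001) and Blath et al. (2013). Angel et al. (2025) found a transition at exponent $1/2$ in the shape of random trees whose vertices attach within a polynomially growing window. The same exponent appears in our window examples. To our knowledge, neither a criterion for arbitrary deletion schedules nor estimates uniform over them were known.

Our proofs use the genealogical viewpoint of Kingman (1982) and the discrete extremal length of Duffin (1962), whose interpretation as an expected overlap appears in Albin and Poggi-Corradini (2016). The symmetrization in Lemma 3 follows an idea from capacity estimates for Markov processes (Fitzsimmons and Salisbury, 1989; Benjamini et al., 1995).

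Section 2 describes the model, Section 3 states the results, and Section 4 works out examples. Section 5 discusses limitations.

## 2 Theoretical Setup

### 2.1 Statistical Language Model

We fix a context and a vocabulary $[s]$. The true next-token distribution is $p=p^{(0)}$, which we assume is not a Dirac mass. With one-hot context embeddings, minimizing the cross-entropy of a Softmax classifier gives the empirical distribution of the training tokens (Seddik et al., 2024). We identify tokens with canonical vectors of $\mathbb R^s$.

### 2.2 Recursive Training

Given the past, model $p^{(t)}$ produces independent samples $y_1^{(t)},y_2^{(t)},\dots$ with law $p^{(t)}$. Those with $t=0$ are the real data. A deterministic array of nonnegative integers defines, for $m\ge1$,

$$
p^{(m)}=\frac1{N_m}\sum_{t<m}\ \sum_{l\le n_t^{(m)}}y_l^{(t)},\qquad N_m=\sum_{t<m}n_t^{(m)}\ge1 .
$$

**Definition 1 (Pool Schedule).** The array is a *pool schedule* if $n_t^{(m+1)}\le n_t^{(m)}$ for all $t<m$.

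Thus model $t$ adds a batch of $b_t:=n_t^{(t+1)}$ samples to the pool, and deleted samples never return. Since each batch is exchangeable, this covers every deletion rule fixed in advance.

A *sample* is a pair $v=(t,l)$ with $1\le l\le b_t$, and its *birth* is $\beta(v)=t$. The training set of model $m$ is
$$D_m=\{(t,l):t<m,\ l\le n_t^{(m)}\}.$$
A sample is *permanent* if it is never deleted. Definition 1 gives

$$
D_i\cap D_j=\{v\in D_j:\beta(v)<i\}\qquad(i\le j).\tag{1}
$$

**Definition 2 (Effective Sample Size).** Let

$$
\nu_m:=\min_{\mu}\sum_{i,j=1}^m\mu_i\mu_j\,|D_i\cap D_j|,
$$

where $\mu$ ranges over probability vectors on $[m]$.

This is the least possible expected overlap of two training sets drawn independently from a common distribution. It is positive, nonincreasing in $m$, and independent of $p$.

As in Seddik et al. (2024), *total collapse* means that $p^{(m)}$ converges to a Dirac mass.

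## 3 Main Results

Let $S_m=\mathbb E\|p^{(m)}\|_2^2$, let $T$ be the first generation at which the model is a Dirac mass, and let $\rho_m=\mathbb P(T\le m)$. Under a pool schedule the model is constant from generation $T$ on.

For a function $f$ on samples, write $f(D)=\sum_{v\in D}f(v)$. The constants $c,C>0$, and those implicit in $\asymp$, are universal: they do not depend on the schedule, $p$, $s$ or $m$. Proofs are in Appendix B.

### 3.1 *Effective Sample Size:* Error and loss of tails

**Theorem 1 (Model Variation).** *For every pool schedule and every $m\ge1$,*

$$
\frac{1-S_0}{\nu_m+4}\ \le\ \mathbb E\|p^{(m)}-p\|_2^2=S_m-S_0\ \le\ \frac{4(1-S_0)}{\nu_m}.
$$

*The leading constants $1$ and $4$ are both optimal as $\nu_m\to\infty$.*

A single fit to $\nu$ real samples has squared error $(1-S_0)/\nu$. The comparison with a single fit extends beyond second moments.

**Theorem 2 (Tails and Model Deviation).** *For every pool schedule and every $m\ge1$:*

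1. *Each token $i$ survives with probability*
$$\mathbb P\big(p_i^{(m)}>0\big)\asymp\min\{1,\ (1+\nu_m)p_i\}.$$
2. *With $w_i=p_i(1-p_i)$,*
$$\mathbb E\|p^{(m)}-p\|_1\asymp\sum_{i=1}^s\min\Big\{w_i,\ \sqrt{\frac{w_i}{1+\nu_m}}\Big\}.$$
3. *The probability of not having collapsed satisfies*
$$1-\rho_m\le C(1-S_0)\,\nu_m\,e^{-c/\nu_m}.$$

Two consequences follow from the form of $\nu_m$.

- *Effect of keeping data longer:* For fixed batches, postponing deletions can only increase $\nu_m$, even when the samples kept are synthetic.
- *Effect of the amount of synthetic data:* It matters only through $\nu_m$. If all $N$ real samples are kept, every overlap is at least $N=|D_1|$. Hence $\nu_m=N$, however much synthetic data is added or removed.

### 3.2 *Total Collapse:* An exact criterion

Call a function $g$ from samples to $[0,1]$ a *certificate* if

$$
\sum_v g(v)^2<\infty\qquad\text{and}\qquad g(D_m)\ge2\quad\text{for all }m\ge1 .
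$$

**Theorem 3 (Criterion for Total Collapse).** *For every pool schedule, the following are equivalent:*

1. *Total collapse occurs almost surely.*
2. *$T<\infty$ almost surely.*
3. *$S_m\to1$.*
4. *There is no certificate.*

*If $N_m\ge2$ for all $m$ and no sample is permanent, they are also equivalent to $\nu_m\to0$.*

The simplest certificate puts weight $1$ on two permanent real samples. Theorem 3 says that every way of escaping certain collapse is a fractional version of this one. The weight may pass from old samples to new ones, provided it spreads out enough to be square-summable.

Even with a certificate, collapse has positive probability, because all real samples may coincide. Theorem 1 and Fatou's lemma give the bound

$$
\mathbb P(\text{total collapse})\le\frac{4(1-S_0)}{(1-\|p\|_\infty)^2\,\inf_m\nu_m}.
$$

### 3.3 *Sliding Windows:* Size and span of the pool

List the samples by birth, and within each batch by decreasing $l$. The *span* $L_m$ is the least $L$ such that $D_m$ is contained in the last $L$ samples born before generation $m$. Always $L_m\ge N_m$. We call the schedule a *sliding window* if $L_m=N_m$ for all $m$, which means that the oldest samples are deleted first.

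For a positive sequence $x=(x_j)$, put

$$
G_m(x)=\frac1{x_m}+\sum_{j=1}^{m-1}\frac{b_j}{x_j(x_j+b_j)} .
$$

**Theorem 4 (Size and Span).** *For every pool schedule and every $m\ge1$,*

$$
\tfrac14\,G_m(L)\le\frac1{\nu_m}\le4\,G_m(N).
$$

For given batch and pool sizes, deleting the oldest data first therefore minimizes $\nu_m$ up to a factor $16$.

**Corollary 1.** *Suppose $N_m\ge2$ for all $m$. A sliding window collapses almost surely if and only if*

$$
\sum_{m\ge1}\frac{b_m}{N_m(N_m+b_m)}=\infty.\tag{2}
$$

*If the series converges, no pool schedule with these batch and pool sizes collapses almost surely.*

## 4 Examples

**Complete replacement.** The training sets are disjoint, so $1/\nu_m=\sum_{j\le m}1/N_j$. Theorem 3 reduces to the classical Wright–Fisher criterion.

**Most recent models.** Let every batch have size $b\ge2$. Train model $m$ on the last $K_m$ batches, where $K_1=1$ and $1\le K_{m+1}\le K_m+1$. The terms of (2) are $1/(bK_m(K_m+1))$, so

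$$
\text{total collapse is almost sure}\iff\sum_m K_m^{-2}=\infty .
$$

Windows of order $\sqrt{m\log m}$ collapse almost surely, while windows of order $\sqrt m\,(\log m)^{1/2+\varepsilon}$ do not. For the fixed window $K_m=\min(m,K)$, Theorem 4 gives $\nu_m\asymp b/(1+m/K^2)$.

**Growing batches.** Suppose $2\le b_m=\Theta(m^\gamma)$ with $\gamma\ge0$, and $K_m=\lceil m^\alpha\rceil$ with $0\le\alpha\le1$. Then collapse is almost sure exactly when $\gamma+2\alpha\le1$. At the threshold, the pool size is of the order of the square root of the number of samples ever generated.

**The order of deletion matters.** Take $b_m=1$ and $N_m=3+\lfloor\log m\rfloor$ for $m\ge1$. The sliding window collapses almost surely.

With the same sizes, we can instead protect disjoint groups $C_r$ of $2^r$ samples, starting with two real samples. Once $N_m>3\cdot2^r$, the next $2^{r+1}$ new samples form $C_{r+1}$. When that group is complete, $C_r$ loses its protection. Each deletion removes the oldest unprotected sample.

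Every sample is eventually deleted, yet every training set contains a complete group. Setting $g=2^{1-r}$ on $C_r$ and $g=0$ elsewhere gives a certificate, so collapse is no longer certain.

## 5 Discussions & Conclusion

For pool schedules, the overlaps between training sets govern the error and the loss of rare tokens, and the existence of a certificate decides whether collapse is certain. Escaping certain collapse requires neither fresh real data nor the permanent storage of any sample.

The pool assumption cannot simply be dropped. If each model $m\ge2$ is trained on $n\ge2$ samples of generation $m-2$, there is no certificate. However, the odd and even generations settle on different tokens with positive probability, so the models need not converge.

Our analysis treats one context, exact fitting, and deletion that ignores the content of samples. The constants in Theorem 2 are not optimized, and for complete replacement the specialized estimates of Suresh et al. (2024) are more precise. We do not know whether $\nu_m$ plays the same role when parameters are shared between contexts.

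## References

- N. Albin and P. Poggi-Corradini. Minimal subfamilies and the probabilistic interpretation for modulus on graphs. *J. Analysis* 24, 2016.
- O. Angel, S. Bhamidi, S. Donderwinkel, N. Maitra and A. Sakanaveeti. Evolution of recursive trees with limited memory. arXiv preprint, 2025.
- S. Bakshi and S. Chakraborty. From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531, 2026.
- I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. *Ann. Probab.* 23, 1995.
- J. Blath, A. González Casanova, N. Kurt and D. Spanò. The ancestral process of long-range seed bank models. *J. Appl. Probab.* 50, 2013.
- A. Dey and D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.
- P. Donnelly. A genealogical approach to variable-population-size models in population genetics. *J. Appl. Probab.* 23, 1986.
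- R. J. Duffin. The extremal length of a network. *J. Math. Anal. Appl.* 5, 1962.
- J. Felsenstein. Inbreeding and variance effective numbers in populations with overlapping generations. *Genetics* 68, 1971.
- P. J. Fitzsimmons and T. S. Salisbury. Capacity and energy for multiparameter Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 25, 1989.
- M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.
- G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.* 54, 1930.
- I. Kaj, S. M. Krone and M. Lascoux. Coalescent theory for seed bank models. *J. Appl. Probab.* 38, 2001.
- J. F. C. Kingman. The coalescent. *Stochastic Process. Appl.* 13, 1982.
- S. Riis. Drift and selection in LLM text ecosystems. arXiv:2604.08554, 2026.
- M. E. A. Seddik, S.-W. Chen, S. Hayou, P. Youssef and M. Debbah. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.
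- I. Shumailov et al. The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493, 2023.
- A. T. Suresh, A. Thangaraj and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.
- R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.
- Y. Wu, K. Zhou and W. Su. When does model collapse occur in structured interactive learning? arXiv:2605.20151, 2026.

## Appendix A: Technical Lemmas

Let $J$ be a finite set of generations. Call $f\ge0$ *admissible for $J$* if $f(D_j)\ge1$ for all $j\in J$. The *modulus* $\tau(J)$ is the minimum of $\|f\|^2=\sum_vf(v)^2$ over admissible $f$. We write $\tau[a,M]$ for the modulus of an integer interval. The empty set has modulus $0$.

The following properties are standard.

**Lemma 1.** *The modulus is monotone and subadditive in $J$. If $k\ge1$ samples belong to every $D_j$ with $j\in J$, then $\tau(J)\le1/k$. Moreover, $\tau[1,m]=1/\nu_m$.*

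*Proof.* Monotonicity is immediate. For subadditivity, take the pointwise maximum of two admissible functions. For the bound $1/k$, put weight $1/k$ on the common samples.

For the last claim, let $\varphi$ be the point of least norm in the convex hull of $\mathbf 1_{D_1},\dots,\mathbf 1_{D_m}$. Then $\|\varphi\|^2=\nu_m$, and optimality gives $\varphi(D_j)\ge\nu_m$ for all $j\le m$. So $\varphi/\nu_m$ is admissible, with squared norm $1/\nu_m$. Conversely, every admissible $f$ satisfies $1\le\langle f,\varphi\rangle\le\|f\|\sqrt{\nu_m}$. ∎

**Lemma 2 (Hardy and Littlewood, 1930).** *For nonnegative $F\in L^2(\mathbb R)$, the function $F^*(y)=\sup_{z<y}\frac1{y-z}\int_z^yF$ satisfies $\int(F^*)^2\le4\int F^2$.*

## Appendix B: General Results and Proofs

### B.1 The Genealogy of the Samples

We construct the process as follows. Each sample born at $j\ge1$ independently chooses a uniform *parent* in $D_j$ and copies its token. The real samples receive i.i.d. tokens with law $p$, independently of all parent choices.

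A *lineage from model $M$* consists of a uniform element of $D_M$ followed by its successive ancestors. It *visits* generation $M$ and the birth generation of each of its synthetic members. At each visit $j$ it draws a uniform element of $D_j$, so the visits form a decreasing Markov chain.

Its *position at level* $j\in[1,M]$ is its first member born before $j$. By (1), this position lies in $D_j$.

Consider two lineages from model $M$ with independent initial draws, and reveal their positions for $j=M,\dots,1$. Given that they have not yet met,

$$
\mathbb P(\text{they meet at level }j\mid\text{past})=\frac{\mathbf 1\{\text{at least one visits }j\}}{N_j}.\tag{3}
$$

Once they meet, they stay together.

**Lemma 3.** *Let $1\le a\le M$ and $\tau=\tau[a,M]$. For a lineage from model $M$, set*

$$
\Lambda=\sum_{\text{visited }j\ge a}\frac1{N_j},\qquad c_j=\frac{\mathbb P(j\text{ is visited})}{N_j},\qquad h=\sum_{j=a}^Mc_j\mathbf 1_{D_j}.
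$$

*Then:*

1. *$\tau\le\|h\|^2\le2\,\mathbb E\Lambda\le4\tau$.*
2. *$\mathbb P(\Lambda\ge\tau/4)\ge1/32$.*
3. *Two lineages from model $M$ have the same position at level $a$ with probability at most $4\tau$.*

*Proof.* Fix $i\in[a,M]$. There is exactly one visit $j\ge i$ at which the lineage draws a sample born before $i$. By (1),

$$
\sum_{j=i}^Mc_j\,|D_i\cap D_j|=1 .
$$

Hence $h(D_i)\ge1$, so $h$ is admissible and $\|h\|^2\ge\tau$. The same identity gives

$$
\|h\|^2=\sum_{i,j=a}^Mc_ic_j|D_i\cap D_j|\le2\sum_{i=a}^Mc_i\sum_{j=i}^Mc_j|D_i\cap D_j|=2\sum_{i=a}^Mc_i=2\,\mathbb E\Lambda .
$$

For any admissible $f$,
$$\mathbb E\Lambda\le\sum_{j=a}^Mc_jf(D_j)=\langle f,h\rangle\le\|f\|\sqrt{2\,\mathbb E\Lambda}.$$
Thus $\mathbb E\Lambda\le2\tau$, which proves part 1.

Given a visit to $j\ge a$, the expected contribution to $\Lambda$ from that visit onward is at most $2\tau[a,j]\le2\tau$. Expanding the square gives $\mathbb E\Lambda^2\le4\tau\,\mathbb E\Lambda$. Since $\mathbb E\Lambda\ge\tau/2$, the Paley–Zygmund inequality yields

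$$
\mathbb P(\Lambda\ge\tau/4)\ge\frac{(\mathbb E\Lambda)^2}{4\,\mathbb E\Lambda^2}\ge\frac{\mathbb E\Lambda}{16\tau}\ge\frac1{32}.
$$

Finally, summing (3) over $j\in[a,M]$ bounds the probability in part 3 by $2\,\mathbb E\Lambda\le4\tau$. ∎

### B.2 Proofs for the Effective Sample Size

Let $W_u$ be the fraction of $D_m$ whose real ancestor is $u$, where a real sample is its own ancestor. Then $p^{(m)}=\sum_{u\in D_1}W_uy_u$, and the weights are independent of the real tokens $y_u$.

The number $\kappa_m=\mathbb E\sum_uW_u^2$ is the probability that two lineages from model $m$ meet. Conditioning on the weights gives

$$
\mathbb Ep_i^{(m)}=p_i,\qquad\operatorname{Var}p_i^{(m)}=\kappa_mw_i,\qquad \mathbb E\|p^{(m)}-p\|_2^2=S_m-S_0=\kappa_m(1-S_0).\tag{4}
$$

**Proof of Theorem 1.** Apply Lemma 3 with $a=1$ and $M=m$, so that $\tau=1/\nu_m$. Part 3 gives $\kappa_m\le4\tau$.

For the lower bound, note that $h(v)$ is the probability that the lineage contains $v$. Take two lineages in *independent* copies of the genealogy. Their expected number of common samples is $\|h\|^2$. They meet with probability $\kappa_m$, because two lineages in a single genealogy use distinct parent choices until they meet.

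After first meeting at $v$, they either end or continue as independent lineages from model $\beta(v)$. By Lemma 3, they then share at most $4\tau$ further samples on average. Therefore

$$
\kappa_m\ge\frac{\|h\|^2}{1+4\tau}\ge\frac{\tau}{1+4\tau}=\frac1{\nu_m+4}.\tag{5}
$$

Together with (4), this proves both bounds.

The constant $1$ is optimal because $\kappa_1=1/\nu_1$. For the constant $4$, take a sliding window of constant size $N$ with $b_j=1$ for $j\ge1$. At most $m+N$ samples are involved, and the constant function $1/N$ is admissible. So $\tau\le(m+N)/N^2$.

A lineage from model $m$ moves down the list of samples by independent steps uniform on $[N]$, until it has moved at least $m$ places. Wald's identity gives $\sum_vh(v)\ge2m/(N+1)$. By Cauchy–Schwarz,
$$\|h\|^2\ge\frac{4m^2}{(N+1)^2(m+N)}.$$
Take $m=\lceil N^{3/2}\rceil$ and let $N\to\infty$. Then $\tau\to0$, and the first inequality in (5) gives $\kappa_m\nu_m\to4$. ∎

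Theorem 2 follows from a more general result on the number of ancestors. Fix $M$ and follow the ancestral lines of all samples of $D_M$. Let $A_j\subseteq D_j$ be the set of their positions at level $j$, and let $R_j=|A_j|$. Thus $R_1\le\dots\le R_M=N_M$.

**Theorem 5 (Number of Ancestors).** *For $1\le a\le M$ and every integer $\ell\ge2$,*

$$
\mathbb P(R_a\ge\ell)\le8\exp\big(-c_0\,\ell\,\tau[a,M]\big),\qquad c_0=1/50000 .
$$

We first show that a block of generations with modulus of order $1/k$ merges a fixed fraction of $k$ lines. Let $\mathcal G_m$ be generated by the parent choices of the samples born in $[m,M-1]$. It determines $A_m$.

**Lemma 4.** *Let $a<m\le M$. On the event that $R_m=k\ge2$ and $\tau[a,m-1]\ge62/k$,*
$$\mathbb E[\,k-R_a\mid\mathcal G_m]\ge k/384 .$$

*Proof.* All probabilities are conditional on $\mathcal G_m$. List $A_m=\{v_1,\dots,v_k\}$ by nonincreasing birth, and fix $i\le\lceil k/2\rceil$.

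By (1), the samples $v_i,\dots,v_k$ lie in every $D_j$ with $\beta(v_i)<j\le m$. There are more than $k/2$ of them, so Lemma 1 gives $\tau[\beta(v_i)+1,m-1]\le2/k$. It follows that $\beta(v_i)\ge a$ and
$$\tau[a,\beta(v_i)]\ge60/k.$$
The strict ancestors of $v_i$ form a lineage from model $\beta(v_i)$. Let $\Lambda_i$ be the sum of $1/N_j$ over its visits $j\ge a$. By Lemma 3,
$$\mathbb P(\Lambda_i\ge15/k)\ge1/32.$$

Reveal the parent choices for generations $j=m-1,\dots,a$. Whenever this lineage visits $j$, reveal its own choice last. Let $R_j'$ be the number of distinct level-$j$ positions of the other elements of $A_{j+1}$. Then $R_j'\ge R_j-1\ge R_a-1$.

Call the choice a *hit* if it falls on one of those positions. This has conditional probability $R_j'/N_j$. Since $(1-x)e^x\le1$, successive conditioning gives

$$
\mathbb E\Big[\mathbf 1\{\text{no hit}\}\exp\Big(\sum_{\text{visited }j\ge a}R_j'/N_j\Big)\Big]\le1 .
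$$

If $R_a>k/2$, then $R_a-1\ge\lfloor k/2\rfloor\ge k/3$. Hence
$$\mathbb P(\text{no hit},\ \Lambda_i\ge15/k,\ R_a>k/2)\le e^{-5}<1/64.$$
Writing $q=\mathbb P(R_a\le k/2)$, the lineage of $v_i$ therefore has a hit with probability at least $1/64-q$.

After a hit, $v_i$ shares its level-$a$ position with another element of $A_m$. At most $2(k-R_a)$ elements do so, since a class of size $z\ge2$ satisfies $z\le2(z-1)$. Summing over $i\le\lceil k/2\rceil$ gives
$$2\,\mathbb E(k-R_a)\ge\frac k2\Big(\frac1{64}-q\Big).$$
Also $\mathbb E(k-R_a)\ge kq/2$. Adding the two inequalities proves the lemma. ∎

**Proof of Theorem 5.** Set $m_0=M$ and $k_r=R_{m_r}$. As long as
$$k_r\ge\ell\qquad\text{and}\qquad\tau[a,m_r-1]\ge62/k_r,$$
let $m_{r+1}$ be the largest $j\ge a$ with $\tau[j,m_r-1]\ge62/k_r$. This choice is determined by the genealogy revealed down to level $m_r$. Let $\zeta\le M$ be the first $r$ at which one of the two conditions fails.

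On $\{R_a\ge\ell\}$, only the second condition can fail. Split $[a,M]$ into the points $m_0,\dots,m_\zeta$ and the remaining intervals. The point $m_r$ has modulus $1/N_{m_r}\le1/k_r$. The interval immediately below it has modulus less than $62/k_r$. By subadditivity,

$$
\tau[a,M]\le63\sum_{r\le\zeta}\frac1{k_r}\qquad\text{on }\{R_a\ge\ell\}.\tag{6}
$$

Put $x_r=\ell/k_r$ and $\delta_r=1-k_{r+1}/k_r$. For $r<\zeta$ we have $x_r\le1$, and hence $\min(x_{r+1},2)\ge x_r(1+\delta_r)$. Using $e^{-z}\le1-z/2$ on $[0,1]$ and Lemma 4,
$$\mathbb E\big[e^{-x_r\delta_r}\mid\mathcal G_{m_r}\big]\le e^{-x_r/768}.$$
Therefore

$$
Z_r=\exp\Big(\frac1{768}\sum_{i<r}x_i-\min(x_r,2)\Big),
$$

stopped at $\zeta$, is a supermartingale with $Z_0\le1$.

On $\{R_a\ge\ell\}$, inequality (6) and $x_\zeta\le1$ give $\sum_{i<\zeta}x_i\ge\ell\,\tau[a,M]/63-1$. Markov's inequality for $Z_\zeta$ finishes the proof, since $63\cdot768<50000$ and $e^{2+1/768}<8$. ∎

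**Proof of Theorem 2.** Take $M=m$, and let $R=R_1$ be the number of nonzero weights $W_u$. Summing Theorem 5 over $\ell\ge2$ gives

$$
\mathbb E(R-1)\le\frac{8e^{-c_0/\nu_m}}{e^{c_0/\nu_m}-1}\le\frac8{c_0}\,\nu_me^{-c_0/\nu_m}.\tag{7}
$$

In particular, $\mathbb ER\le C(1+\nu_m)$. We also have $\kappa_m\le\min(1,4/\nu_m)\le5/(1+\nu_m)$.

*Part 1.* A union bound gives $\mathbb P(p_i^{(m)}>0)\le p_i\,\mathbb ER$. For $p_i>0$, Cauchy–Schwarz and (4) give

$$
\mathbb P\big(p_i^{(m)}>0\big)\ge\frac{p_i^2}{p_i^2+\kappa_mp_i}\ge\frac1{10}\min\{1,(1+\nu_m)p_i\}.
$$

*Part 2.* Convexity and (4) give $\mathbb E|p_i^{(m)}-p_i|\le\min\{2w_i,\sqrt{\kappa_mw_i}\}$, which is the upper bound.

For the lower bound, assume $w_i>0$ and let $\ell=\lceil2\,\mathbb ER\rceil$, so that $\mathbb P(R\le\ell)\ge1/2$. Condition on a genealogy with $R\le\ell$, and pad its nonzero weights with zeros to length $\ell$. Averaging over permutations of the weights and applying Jensen's inequality shows that the conditional mean of $|p_i^{(m)}-p_i|$ is at least $\mathbb E|X|/\ell$. Here $X$ is a centered $\mathrm{Bin}(\ell,p_i)$ variable.

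We have $\mathbb EX^2=\ell w_i$ and $\mathbb EX^4\le\ell w_i+3\ell^2w_i^2$. By Hölder's inequality,

$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac12\min\{\ell w_i,\sqrt{\ell w_i}\}.
$$

Now use $\ell\le C(1+\nu_m)$ and sum over $i$.

*Part 3.* Given the genealogy, the $R$ ancestral tokens fail to be all equal with probability at most $(R-1)(1-S_0)$. Apply (7). ∎

### B.3 Proof of the Criterion for Total Collapse

**Proof of Theorem 3.** Statement 2 implies statement 1, which implies statement 3 by bounded convergence. In view of (4), it suffices to show that every schedule satisfies one of the following:

- **(A)** There is no certificate, and $T<\infty$ almost surely.
- **(B)** There is a certificate, and $\limsup_M\kappa_M<1$.

If some $N_m=1$, then (A) holds. Assume from now on that all $N_m\ge2$.

To prove (B), it is enough to check two things:

- **(B1)** Some square-summable $g$ with values in $[0,1]$ has $g(D_m)\ge2$ for all large $m$.
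- **(B2)** For some $a$ and all $M\ge a$, two lineages from model $M$ have distinct positions at level $a$ with probability at least $1/4$.

Indeed, raising $g$ to $1$ on finitely many training sets turns it into a certificate. Moreover, (B2) and (3) give $1-\kappa_M\ge2^{-a-1}$.

Let $I$ be the set of permanent samples.

*Case 1: $|I|\ge2$.* Choose distinct $u,u'\in I$ and $a>\max(\beta(u),\beta(u'))$. The indicator of $\{u,u'\}$ gives (B1).

For (B2), follow two lineages down to level $a$. Suppose they have not met and neither is in $\{u,u'\}$. At a generation $j$ visited by at least one of them, they meet with probability $1/N_j$. With probability at least $(2/N_j)(1-1/N_j)\ge1/N_j$, they remain distinct and at least one enters $\{u,u'\}$. So this stage ends in a meeting with probability at most $1/2$.

A lineage that reaches $u$ or $u'$ stays there down to level $a$. At each later draw, the other lineage is equally likely to choose $u$ or $u'$. The conditional probability of a later meeting is thus at most $1/2$, which proves (B2).

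In the remaining cases $|I|\le1$. The sets $D_m'=D_m\setminus I$ form a pool schedule without permanent samples, and we mark its quantities with primes. If $I=\{u\}$, we couple the two genealogies after generation $\beta(u)$. A sample born at $j$ is independently *redirected* to the parent $u$ with probability $1/N_j$, and otherwise keeps its parent in $D_j'$.

*Case 2: $|I|\le1$ and $\sup_M\tau'[1,M]<\infty$.* Take a pointwise subsequential limit of the minimizers. By Fatou's lemma it is a square-summable $f\ge0$, and $f(D_m')\ge1$ for all $m$ because each training set is finite.

Every finite set of samples is disjoint from $D_m'$ for large $m$. Since only finitely many samples have $f>1/2$, the function $g=\min(1,2f)$, extended by zero to $I$, gives (B1).

Restricting $f$ to $\bigcup_{m\ge a}D_m'$ also shows that $\tau'[a,M]\le1/16$ for all $M\ge a$, once $a$ is large. Choose such an $a$ after the birth of any permanent sample.

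By Lemma 3, two primed lineages meet by level $a$ with probability at most $4\tau'[a,M]$. Each is redirected at a generation $j\ge a$ with probability at most $2\tau'[a,M]$, where we couple the initial draws in the same way as the parents. These three probabilities sum to at most $1/2$, so (B2) holds.

*Case 3: $|I|\le1$ and $\tau'[1,M]\to\infty$.* A certificate would satisfy $g(D_m')\ge1$ for all $m$ and so bound $\tau'$. Hence none exists. If $I$ is empty, Theorem 5 gives $T<\infty$ almost surely.

Suppose $I=\{u\}$. By subadditivity, $\tau'[a,M]\to\infty$ for every $a$. Fix $a>\beta(u)$ and choose $d>a$ with $\tau'[a,d-1]\ge9$. By Theorem 5, choose $M\ge d$ so that, with probability at least $1/2$, all primed lines from $D_M'$ have the same position $v$ at level $d$.

Condition on this event and on $v$. Since $v\in D_j'$ for $\beta(v)<j\le d$, Lemma 1 gives $\tau'[a,\beta(v)]\ge8$. By Lemma 3, with probability at least $1/32$ the visits $j\ge a$ of the lineage of strict ancestors of $v$ satisfy $\sum1/N_j'\ge2$. This implies $\sum1/N_j\ge1$. One of the corresponding parent choices is then redirected with probability at least $1-e^{-1}>1/2$.

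When all this happens, every sample of $D_M$ equals or descends from $u$, so $T\le M$. This event has probability at least $1/128$ and depends only on the choices of samples born in $[a,M-1]$. Repeating the construction on infinitely many disjoint intervals gives independent such events. Hence (A) holds.

Finally, if $I$ is empty, Cases 2 and 3 are exactly the cases $\inf_m\nu_m>0$ and $\nu_m\to0$. This proves the last assertion. ∎

### B.4 Proofs for Sliding Windows

**Proof of Theorem 4.** Number the samples $1,2,\dots$ in the order of Section 3.3. Set $e_j=b_0+\dots+b_{j-1}$ for $j\le m$, and $e_{m+1}=\infty$. Then

$$
G_m(x)=\sum_{j=1}^m\int_{e_j}^{e_{j+1}}\frac{dy}{(x_j+y-e_j)^2}.\tag{8}
$$

*Lower bound.* Let $f$ attain $\tau[1,m]$. Define $F=f(v)$ on $(v-1,v]$ for each sample $v$, and $F=0$ elsewhere. Since $D_j\subseteq(e_j-L_j,e_j]$, for $y\ge e_j$ we have
$$F^*(y)\ge\frac1{L_j+y-e_j}.$$
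By (8) and Lemma 2, $G_m(L)\le\int(F^*)^2\le4\|f\|^2=4/\nu_m$.

*Upper bound.* The function $f_m=\max_{j\le m}\mathbf 1_{D_j}/N_j$ is admissible for $[1,m]$. Let $U(x)$ be the number of samples with $f_m\ge1/x$, so that
$$\|f_m\|^2=\int_0^\infty2x^{-3}U(x)\,dx.$$

For $y\in[e_j,e_{j+1})$, put $H(y)=N_j+y-e_j$. Since $N_{j+1}\le N_j+b_j$, we have $H(y)\le N_j+y-e_j$ for all $y\ge e_j$.

Fix $x$ with $U(x)>0$, and let $j_1<\dots<j_r$ be the generations up to $m$ with $N_j\le x$. Then $U(x)$ is the size of the union of their training sets. By (1),

$$
U(x)\le|D_{j_1}|+\sum_{i<r}|D_{j_{i+1}}\setminus D_{j_i}|\le x+\sum_{i<r}\min\{x,\ e_{j_{i+1}}-e_{j_i}\}.
$$

The right side is the length of $\bigcup_{i\le r}[e_{j_i},e_{j_i}+x)$, and $H\le2x$ on this set. Thus $U(x)$ is at most the measure of $\{y\ge e_1:H(y)\le2x\}$. By Tonelli's theorem and (8),

$$
\frac1{\nu_m}\le\|f_m\|^2\le\int_{e_1}^\infty\int_{H(y)/2}^\infty2x^{-3}\,dx\,dy=4\,G_m(N).\qquad∎
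$$

**Proof of Corollary 1.** Suppose the series in (2) converges. Then $G_m(N)$ is bounded, so the functions $f_m$ above increase to a square-summable function $f$. We have $f\le1/2$ and $f(D_j)\ge1$ for all $j$. Hence $2f$ is a certificate, whatever the order of deletion.

Suppose instead that the series diverges and $L_m=N_m$ for all $m$. Theorem 4 gives $\tau[1,m]\to\infty$, so no certificate exists. In both cases Theorem 3 gives the conclusion. ∎
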